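# On the Minimax Variance of Unbiased Gradient Estimators for Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma and Huang (2025a) estimate the gradient of an $L$-smooth function on $\mathbb R^d$ without bias from four function values, with variance $(d-1)\|\nabla f(x)\|^2+O(L^2d^3\mu^2)$ at perturbation stepsize $\mu$. They optimize this bound within one family of estimators. We solve the problem over all estimators that use $k\le d+1$ values, including adaptive and nonlinear ones. Two values do not suffice. For every $k\ge3$, the smallest possible coefficient of $\|\nabla f(x)\|^2$ is exactly $\frac d{k-1}-1$, and the gradient of the affine interpolant on one random simplex attains it with no bias. We then determine, up to absolute constants, the whole trade-off between this coefficient and the curvature term. When the coefficient is $O(d/k)$, the order $d^3\mu^2$ is unavoidable with three values. With four or more, it can be lowered to $d^2\mu^2/k$ and no further.

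## 1 Introduction

We study *zeroth-order optimization (ZOO)* for the problem

$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_{\xi\sim\Xi}f(x;\xi),\tag{1}$$

where each loss $f(\cdot;\xi)$ is smooth and is accessible only through its values. The usual finite-difference estimators have the gradient of a smoothed objective as their mean (Flaxman et al., 2005; Ghadimi and Lan, 2013), so they are biased.

Chen (2020) removed the bias by sampling one term of a telescoping series over stepsizes. Ma and Huang (2025a) extended this idea to a family of estimators $\mathsf P_1,\dots,\mathsf P_4$, indexed by the number of evaluations, and optimized the stepsizes and sampling probabilities. Their best variance bound, for the four-point estimator, is

$$(d-1)\|\nabla f(x)\|^2+\tfrac54L^2d^3\mu^2.\tag{2}$$

They ask how few evaluations an unbiased estimator needs. They also observe that some biased estimators achieve $d^2\mu^2$ in place of $d^3\mu^2$. Since their optimization ranges over a single family, two questions remain.

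> ***Q1:** How many evaluations does unbiasedness require, and how small can the first term of (2) be with $k$ evaluations?*

**Contribution 1.** Three evaluations are necessary and sufficient (Theorem 2.4). This corrects the claim of Ma and Huang (2025a) that one or two are enough; see Appendix A.2. For $3\le k\le d+1$, we construct an unbiased estimator whose leading coefficient is $\frac d{k-1}-1$, and we prove that no estimator has a smaller one. The construction spends no evaluation on bias correction. It cancels the bias through the *shape* of a random simplex.

> ***Q2:** Is the term $d^3\mu^2$ the price of unbiasedness?*

**Contribution 2.** The answer depends on $k$. Let the leading coefficient be $(1+\varepsilon)\frac d{k-1}-1$. Theorem 3.2 shows that the optimal curvature term has order

$$\frac{L^2d^3\mu^2}{1+\varepsilon}\quad(k=3),\qquad\qquad\frac{L^2d^3\mu^2}{1+\varepsilon d(k-1)}\quad(4\le k\le d+1),$$

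uniformly in $d$, $k$ and $\varepsilon\ge0$. The table gives some instances. All rows use the same set of perturbation scales.

| Estimator | Evaluations | Coefficient of $\lVert\nabla f(x)\rVert^2$ | Curvature term |
|---|---|---|---|
| $\mathsf P_4$ (Ma and Huang, 2025a) | 4 | $d-1$ | $O(L^2d^3\mu^2)$ |
| $\mathsf S_3$ | 3 | $d/2-1$ | $O(L^2d^3\mu^2)$ |
| $\mathsf S_4$ | 4 | $d/3-1$ | $O(L^2d^3\mu^2)$ |
| $\mathsf C_4$ with $\varepsilon=1$ | 4 | $2d/3-1$ | $O(L^2d^2\mu^2)$ |
| $\mathsf S_{d+1}$ | $d+1$ | $0$ | $O(L^2d^3\mu^2)$ |

**Contribution 3.** With the new estimators, SGD keeps its linear dependence on $d$ at stepsize $\mu\asymp d^{-1/2}$ (Corollary 3.3). The earlier analysis takes $\mu=O(d^{-1})$.

## 2 The Derivation of Unbiased Simplex Estimators

We fix a point $x$ and a deterministic function until Section 3.3. Full proofs are in the appendices.

### 2.1 The Query Model

Let $\mathcal F$ be the set of $C^2$ functions $f:\mathbb R^d\to\mathbb R$ with $L_f:=\sup_y\|\nabla^2f(y)\|<\infty$. For a random vector, $\operatorname{Var}[G]=\mathbb E\|G-\mathbb EG\|^2$.

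**Definition 2.1.** A *$k$-query estimator* draws a random seed $\omega$ and evaluates $f$ at points $Y_1,\dots,Y_k$. Each $Y_i$ is a measurable function of $\omega$ and the earlier values. The output $G\in\mathbb R^d$ is a measurable function of $\omega$ and all the values. The estimator is *unbiased* on a class of functions if $\mathbb E_f\|G\|<\infty$ and $\mathbb E_fG=\nabla f(x)$ for every $f$ in the class.

An estimator that needs fewer than $k$ values can spend the remaining queries at $x$.

Shrinking all perturbations makes the curvature term arbitrarily small, so estimators must be compared at a common scale. An unbiased estimator has to query arbitrarily close to $x$, since it would otherwise miss a small bump there. We therefore fix the scale by limiting how often it does so.

**Definition 2.2.** An estimator has *radius* $r>0$ if

$$\mathbb P_f\big(0<\|Y_i-x\|<t\text{ for some }i\big)\le t/r\qquad\text{for all }t>0,\ f\in\mathcal F.\tag{3}$$

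It is an *$(A,B)$-estimator* of radius $r$ if, in addition, it is unbiased on $\mathcal F$ and

$$\operatorname{Var}_f[G]\le(A-1)\|\nabla f(x)\|^2+BL_f^2r^2\qquad\text{for all }f\in\mathcal F.\tag{4}$$

Condition (3) is the general form of the optimal schedule of Ma and Huang (2025a), under which the stepsize level $N$ satisfies $\mathbb P(N\ge n)=\mu_n/\mu$. Their geometric $\mathsf P_4$-estimator with ratio $1/2$ has radius $r=\mu\sqrt d/2$, and (2) then reads $(A,B)=(d,5d^2)$. We use this value of $r$ to translate between the two notations.

The existence of an $(A,B)$-estimator does not depend on $x$ or $r$. Indeed, take $x=0$, run $G$ on $f(c\,\cdot)$ and divide the output by $c$. This multiplies the radius by $c$ and preserves $(A,B)$.

### 2.2 Random Rotations and Signed Averages

Let $u$ be uniform on the unit sphere. The smoothed gradient at scale $\rho$ (Flaxman et al., 2005) is

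$$\Gamma(\rho):=\frac d\rho\,\mathbb E[f(x+\rho u)\,u].$$

**Lemma 2.3.** *Let $f\in\mathcal F$. Then $\Gamma(\rho)\to\nabla f(x)$ as $\rho\to0$. If $Q$ is a Haar-distributed orthogonal matrix, $y\ne0$ and $w\in\mathbb R^d$, then*

$$\mathbb E[f(x+Qy)\,Qw]=\frac{\langle w,y\rangle}d\,\Gamma(\|y\|).$$

Thus a randomly rotated difference formula averages the vectors $\Gamma(\rho)$, with coefficients that may be negative. A flat simplex with vertices on two spheres gives a large negative coefficient to the outer sphere. It therefore extrapolates toward $\rho=0$, in the manner of Richardson extrapolation, while keeping all its vertices affinely independent.

### 2.3 Specific Constructions

From now on, unless stated otherwise, $d\ge2$, $3\le k\le d+1$ and

$$m:=k-1,\qquad\lambda:=d/m,\qquad r_n:=2^{-n}r,\qquad p_n:=2^{-n-1}.$$

The level $N\in\{0,1,2,\dots\}$ has law $(p_n)$ and is independent of all rotations. A *regular $j$-simplex* means $j+1$ unit vectors with pairwise inner products $-1/j$.

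**$\mathsf S_k$-Estimator.** Take a unit vector $e$ and a regular $(m-1)$-simplex $u_1,\dots,u_m$ orthogonal to $e$. Apply one Haar rotation to all of them. Given $N=n$, put

$$\alpha_n=2^{n+1}-1,\qquad H_n=\frac{r_n}{m\alpha_n},\qquad c_n=r_n-H_n,\qquad\varsigma_n=\sqrt{4r_n^2-c_n^2}.$$

Query the apex $y_0=x+r_ne$ and the base points $y_i=x+c_ne+\varsigma_nu_i$ for $1\le i\le m$. Return

$$\mathsf S_k=\lambda\left[\frac{f(y_0)-\frac1m\sum_{i=1}^mf(y_i)}{H_n}\,e+\frac{m-1}{m\varsigma_n}\sum_{i=1}^mf(y_i)u_i\right].\tag{5}$$

The apex is at distance $r_n$ from $x$, the base points are at distance $2r_n$, and the simplex has height $H_n$. The bracket is the gradient of the affine interpolant of $f$ on this simplex.

**$\mathsf C_k$-Estimator ($k\ge4$).** For a Haar-rotated regular $j$-simplex $u_0,\dots,u_j$, let

$$\mathsf D_j(\rho)=\frac d{(j+1)\rho}\sum_{i=0}^jf(x+\rho u_i)u_i.$$

Fix $\varepsilon\in(0,1]$, and set $\delta=\varepsilon/3$ and $j=\lfloor k/2\rfloor-1$. Return

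$$\mathsf C_k=\begin{cases}\mathsf D_m(2r)/(1-\delta)&\text{with probability }1-\delta,\\[2pt] \big(\mathsf D_j(r_N)-\mathsf D_j(2r_N)\big)/(\delta p_N)&\text{with probability }\delta.\end{cases}\tag{6}$$

The two terms in the second line use the same rotation. They need $2(j+1)\le k$ evaluations. The debiasing step in (6) is randomized telescoping (McLeish, 2011; Rhee and Glynn, 2015; Chen, 2020).

**Theorem 2.4 (Unbiasedness).**

*(a) $\mathsf S_k$ and $\mathsf C_k$ are $k$-query estimators of radius $r$, and both are unbiased on $\mathcal F$.*

*(b) Let $d\ge1$ and $L>0$. Consider a two-query estimator for which $\mathbb E_f\|G\|$ is bounded over the affine functions with $f(x)^2+\|\nabla f(x)\|^2\le1$. It cannot be unbiased on $\{f\in\mathcal F:L_f\le L\}$.*

Part (b) does not assume (3), and it allows the estimator to know $L$. Its moment hypothesis follows from any variance bound of the form (4).

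## 3 Variance Analysis of Unbiased Estimators

### 3.1 Upper Bounds

**Theorem 3.1.** *For every $f\in\mathcal F$,*

$$\operatorname{Var}[\mathsf S_k]\le\Big(\frac d{k-1}-1\Big)\|\nabla f(x)\|^2+13\,d^2L_f^2r^2,$$

$$\operatorname{Var}[\mathsf C_k]\le\Big(\frac{(1+\varepsilon)d}{k-1}-1\Big)\|\nabla f(x)\|^2+\frac{912\,d}{\varepsilon(k-1)}L_f^2r^2.$$

*Proof outline.* On affine functions, $\mathsf S_k$ is a scaled random projection of the gradient. Its remainder lies in the range of that projection and has mean zero, so the cross term vanishes. Each block of $\mathsf C_k$ cancels the spherical mean of the Taylor remainder, and the Poincaré inequality then saves a factor $d$. See Appendix C.1.

**Comparison with Earlier Work.** The coefficient $d/j-1$ is familiar for *biased* estimators along $j$ orthogonal directions (Feng and Wang, 2022; Kozak et al., 2023). Akhavan et al. (2024, Lemma 7), sharpening Shamir (2017), obtain the curvature term $dL^2r^2$ for a biased two-point estimator. We borrow their use of the Poincaré inequality. Theorem 3.1 achieves each of these guarantees with zero bias.

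### 3.2 On the Optimality of the Constructions

For $\varepsilon\ge0$, let $B_k(\varepsilon)$ be the infimum of those $B$ for which a $k$-query $\big((1+\varepsilon)\frac d{k-1},B\big)$-estimator exists. The following is our main result.

**Theorem 3.2.** *Let $d\ge2$ and $3\le k\le d+1$.*

*(a) Suppose a $k$-query estimator is unbiased on affine functions and satisfies $\operatorname{Var}_f[G]\le(A-1)\|\nabla f(x)\|^2+M_0$ on them, for some finite $M_0$. Then $A\ge\frac d{k-1}$. The estimator $\mathsf S_k$ attains equality.*

*(b) For all $\varepsilon\ge0$, with absolute implied constants,*

$$B_3(\varepsilon)\asymp\frac{d^2}{1+\varepsilon},\qquad\qquad B_k(\varepsilon)\asymp\frac{d^2}{1+\varepsilon d(k-1)}\quad(k\ge4).$$

*Proof outline.* We run the estimator on a Gaussian random function. An inequality of Cramér–Rao type reduces the problem to bounding the information in any fixed set of $k$ points. With three points, one convex function masks every second difference. For small $\varepsilon$, a trace identity shows that a bump at $x$ adds very little information. See Appendices C.2–C.4.

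The theorem identifies two separate causes of the term $d^3\mu^2$. With three evaluations, it is present whenever $A=O(d)$. With the exactly optimal coefficient $A=d/(k-1)$, it is present for every $k$. For $k\ge4$, any fixed relative slack $\varepsilon>0$ lowers it to order $d^2\mu^2/k$.

### 3.3 Convergence of SGD

**Corollary 3.3.** *In (1), assume $L_{f(\cdot;\xi)}\le L$ for all $\xi$ and $f(x_0)-\inf f\le\Delta$. Assume that $\nabla f(x;\xi)$ has mean $\nabla f(x)$ and variance at most $\sigma^2$. Let $x_{t+1}=x_t-\eta G_t$, where $G_t$ is an $(A,B)$-estimator of radius $r$ applied to $f(\cdot;\xi_t)$ at $x_t$ with fresh randomness. If $0<\eta\le1/(LA)$, then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{2\Delta}{\eta T}+L\eta\,(A\sigma^2+BL^2r^2).$$

*With $\mathsf C_k$, $\varepsilon=1$ and a suitable $\eta$, the left side is at most $\zeta^2\le L\Delta$ after*

$$O\Big(\frac{dL\Delta}{\zeta^2}+\frac{dL\Delta(\sigma^2+L^2r^2)}{\zeta^4}\Big)$$

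*function evaluations.*

The radius $r=\sigma/L$ therefore costs only a constant factor, whatever the dimension and the target accuracy. The same argument applied to (2) requires a radius smaller by a factor $\sqrt d$.

## 4 Conclusion

Unbiased gradient estimation needs three evaluations. From three up to $d+1$ evaluations, we found the optimal leading coefficient exactly and the optimal curvature term up to absolute constants. The lower bounds hold for adaptive and nonlinear estimators, and nonadaptive linear formulas on random simplices match them.

# Appendix

## A Additional Background

### A.1 Related Estimators and Lower Bounds

**Simplex Gradients.** Gradients of affine interpolants are classical in derivative-free optimization (Bortz and Kelley, 1998). Coope and Tappenden (2017) study regular simplices, Lengyel et al. (2023) adapt the simplex to the curvature, and Farzin et al. (2026) use deterministic spherical designs. To our knowledge, randomizing the shape of a simplex to cancel the bias exactly is new.

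**Optimality Results.** Ma and Huang (2025b) optimize the direction law of the two-point formula, and Li et al. (2026) optimize the law of a random low-rank projection. Theorem 3.2(a) is the counterpart of such results for arbitrary estimators. Alabdulkareem and Honorio (2020) and Lam et al. (2020) prove lower bounds for gradient estimation in which the difficulty comes from evaluation noise. Here the values are exact, and the difficulty comes from unbiasedness.

### A.2 Discussion of the Estimators of Ma and Huang (2025a)

Theorem 2.4(b) conflicts with the statements about $\mathsf P_1$ and $\mathsf P_2$ in the October 2025 version of that paper. To locate the discrepancy, take $f(y)=\langle g,y-x\rangle$ and a direction $v$ with $\langle g,v\rangle\ne0$. In their notation, at each level $n$ both estimators have a branch with value $-\langle g,v\rangle/p_n$ and probability at least $p_n/4$. Summing over $n$ gives

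$$\mathbb E\big[|\mathsf P_1|\,\big|\,v\big]=\mathbb E\big[|\mathsf P_2|\,\big|\,v\big]=\infty,$$

so neither estimator has a mean.

Their $\mathsf P_3$, as printed, has half the required mean. Doubling it gives a valid three-query estimator in every dimension, with leading coefficient $2d-1$. The estimator $\mathsf P_4$ is unaffected. None of our proofs relies on results from that paper.

## B Bias Analysis

In Appendices B and C we take $x=0$ and write $g=\nabla f(0)$ and $R(y)=f(y)-f(0)-\langle g,y\rangle$. Then

$$|R(y)|\le\tfrac12L_f\|y\|^2,\qquad\|\nabla R(y)\|\le L_f\|y\|.$$

A regular $j$-simplex has Gram matrix $\frac{j+1}j\big(I-\frac1{j+1}\mathbf 1\mathbf 1^\top\big)$. If $\Pi$ is the projection onto its span, it follows that

$$\sum_iu_i=0,\qquad\sum_iu_iu_i^\top=\frac{j+1}j\Pi,\qquad\Big\|\sum_it_iu_i\Big\|^2\le\frac{j+1}j\sum_it_i^2.\tag{7}$$

A Haar-rotated projection of rank $j$ has mean $(j/d)I$.

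The lower bounds use the $C^2$ bump $\psi(y)=(1-\|y\|^2)_+^3$. Direct differentiation gives, for $n\ge1$ and any unit vector $e$,

$$\|\nabla^2\psi^n\|\le36n^2,\qquad\big\|\nabla\big(\psi^n\langle e,y\rangle\big)\big\|\le7n,\qquad\big\|\nabla^2\big(\psi^n\langle e,y\rangle\big)\big\|\le48n^2.\tag{8}$$

### B.1 Unbiasedness of $\mathsf S_k$ and $\mathsf C_k$

**Proof of Lemma 2.3.** We have $\|\Gamma(\rho)-g\|=\frac d\rho\|\mathbb E[R(\rho u)u]\|\le dL_f\rho/2$, which gives the limit.

Let $O$ be the orthogonal map that fixes $y$ and negates $y^\perp$. Since $QO$ has the same law as $Q$, the component of $w$ in $y^\perp$ contributes zero. The remaining component is $\langle w,y\rangle y/\|y\|^2$, and $Qy/\|y\|$ is uniform on the sphere. This gives the identity. ∎

**Proof of Theorem 2.4(a).** Both estimators query only at distance at least $r_N$. If $n\ge0$ is the least index with $r_n<t$, then $\mathbb P(r_N<t)=2^{-n}=r_n/r<t/r$. This proves (3). Appendix C.1 shows that both estimators are square integrable, without using their means.

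Condition on $N=n$. In (5), the vector multiplying $f(y_0)$ is $w_0=\lambda e/H_n$. For $i\ge1$, the vector multiplying $f(y_i)$ is

$$w_i=\lambda\Big(-\frac e{mH_n}+\frac{m-1}{m\varsigma_n}u_i\Big).$$

Hence

$$\frac{\langle w_0,y_0\rangle}d=\frac{r_n}{mH_n}=\alpha_n,\qquad\sum_{i=1}^m\frac{\langle w_i,y_i\rangle}d=\frac1m\Big(-\frac{c_n}{H_n}+m-1\Big)=1-\alpha_n.$$

By Lemma 2.3,

$$p_n\,\mathbb E[\mathsf S_k\mid N=n]=(1-2^{-n-1})\,\Gamma(r_n)-(1-2^{-n})\,\Gamma(r_{n-1}).$$

The sum over $0\le n\le M$ is $(1-2^{-M-1})\Gamma(r_M)$, which tends to $g$.

Finally, $\mathbb E\mathsf D_j(\rho)=\Gamma(\rho)$ for every $j$. Therefore

$$\mathbb E\mathsf C_k=\Gamma(r_{-1})+\sum_{n\ge0}\big(\Gamma(r_n)-\Gamma(r_{n-1})\big)=g.\qquad∎$$

### B.2 Two Evaluations Do Not Suffice

**Proof of Theorem 2.4(b).** Suppose such an estimator is unbiased. By restricting to functions of the first coordinate and keeping the first coordinate of $G$, we may assume $d=1$. Write $G(\omega,f)$ for the output.

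Identify an affine function $\ell$ with $(\ell(0),\ell')\in\mathbb R^2$, and let $K$ be the unit disc. By hypothesis,

$$\mathbb E_\omega\int_K|G(\omega,\ell)|\,d\ell<\infty.\tag{9}$$

Fix a Lipschitz probability density $\pi$ supported in $K/2$. Put $\kappa=L/48$. For $0<t\le\min\{1,1/(30\kappa)\}$, define $h(y)=\kappa t\,y\,\psi(y/t)$. By (8),

$$h'(0)=\kappa t,\qquad|h|\le\kappa t^2,\qquad|h'|\le7\kappa t,\qquad|h''|\le L.$$

*A change of variables.* Let $Y_1,Y_2$ be the queries made on input $\ell$ with seed $\omega$. Let $I=I(\omega,\ell)$ be the affine interpolant of $h$ at these points, taken to be constant if they coincide. The function $\ell-I+h$ agrees with $\ell$ at both points, so it produces the same run:

$$G(\omega,\ell-I+h)=G(\omega,\ell).$$

For fixed $\omega$, the point $Y_1$ is fixed, and $Y_2$ depends only on $z=\ell(Y_1)$. The coordinates $(z,\theta)=(\ell(Y_1),\ell')$ have Jacobian one. In them, the map $\ell\mapsto\ell-I$ has the form

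$$(z,\theta)\mapsto\big(z-h(Y_1),\ \theta-\gamma(z)\big)$$

with $\gamma$ measurable. This is a bijection that preserves Lebesgue measure. Consequently,

$$\int\pi(\ell)\,G(\omega,\ell+h)\,d\ell=\int\pi(\ell-I)\,G(\omega,\ell)\,d\ell,\tag{10}$$

and the same holds with $|G|$ in place of $G$.

*The size of the shift.* Let $E_t$ be the set of pairs $(\omega,\ell)$ for which $0<|Y_i|<t$ for some $i$. Outside $E_t$ we have $I=0$. On $E_t$, the slope of $I$ is at most $7\kappa t$ in absolute value, and $|I(0)|\le8\kappa t^2$. Thus $\|I\|\le15\kappa t\,\mathbf 1_{E_t}\le1/2$.

The right-hand integrand in (10) is therefore supported in $K$, and (9) justifies Fubini's theorem. Unbiasedness at $\ell+h$ and at $\ell$ gives

$$\kappa t=\mathbb E_\omega\int_K\big[\pi(\ell-I)-\pi(\ell)\big]G(\omega,\ell)\,d\ell\le15\kappa t\operatorname{Lip}(\pi)\,\mathbb E_\omega\int_K\mathbf 1_{E_t}|G(\omega,\ell)|\,d\ell.$$

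The sets $E_t$ decrease to the empty set as $t\downarrow0$. Dividing by $\kappa t$ and applying dominated convergence gives $1\le0$, a contradiction. ∎

## C Variance Analysis

### C.1 Variance of the $\mathsf S_k$- and $\mathsf C_k$-Estimators

**Proof of Theorem 3.1 for $\mathsf S_k$.** Let $\Pi$ be the rank-$m$ projection onto the span of $e,u_1,\dots,u_m$. By (7),

$$\mathsf S_k=\lambda\Pi g+\mathcal E,$$

where $\mathcal E$ is (5) with $R$ in place of $f$. Note that $\mathcal E$ lies in the range of $\Pi$.

Given $N=n$, we have $|R(y_0)|\le L_fr_n^2/2$ and $|R(y_i)|\le2L_fr_n^2$ for $i\ge1$. Since $\lambda/H_n=d\alpha_n/r_n$, the component of $\mathcal E$ along $e$ has norm at most $\frac52d\alpha_nL_fr_n$. By (7) and $\varsigma_n^2\ge3r_n^2$, the orthogonal component has squared norm at most

$$\lambda^2\,\frac{m-1}{\varsigma_n^2}\,4L_f^2r_n^4\le\frac{4(m-1)}{3m^2}d^2L_f^2r_n^2\le\frac13d^2L_f^2r_n^2.$$

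Therefore

$$\mathbb E\|\mathcal E\|^2\le d^2L_f^2r^2\sum_{n\ge0}2^{-n-1}4^{-n}\Big[\frac{25}4(2^{n+1}-1)^2+\frac13\Big]=\frac{254}{21}d^2L_f^2r^2.$$

In particular $\mathsf S_k$ is square integrable, so its mean is $g$ by Appendix B.1. Since $\mathbb E[\lambda\Pi g]=g$, we get $\mathbb E\mathcal E=0$. Using $\Pi\mathcal E=\mathcal E$,

$$\mathbb E\|\mathsf S_k\|^2=\lambda\|g\|^2+2\lambda\langle g,\mathbb E\mathcal E\rangle+\mathbb E\|\mathcal E\|^2\le\lambda\|g\|^2+13d^2L_f^2r^2.\qquad∎$$

**Proof of Theorem 3.1 for $\mathsf C_k$.** We use the Poincaré inequality on the unit sphere of $\mathbb R^d$: for $C^1$ functions $\varphi$ and $d\ge2$,

$$\operatorname{Var}[\varphi(u)]\le\frac1{d-1}\mathbb E\|\nabla\varphi(u)\|^2.$$

It gives $\operatorname{Var}[R(\rho u)]\le L_f^2\rho^4/(d-1)$.

Put $\bar R=\mathbb ER(\rho u)$. For any $1\le j\le d$, (7) gives $\mathsf D_j(\rho)=\frac dj\Pi g+\mathcal E_j(\rho)$, where

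$$\mathcal E_j(\rho)=\frac d{(j+1)\rho}\sum_i\big(R(\rho u_i)-\bar R\big)u_i.$$

Each $u_i$ is uniform on the sphere, so (7) also gives

$$\mathbb E\|\mathcal E_j(\rho)\|^2\le\frac{d^2}{j\rho^2}\operatorname{Var}[R(\rho u)]\le\frac{2d}jL_f^2\rho^2.\tag{11}$$

Since $\delta\le1/3$, we have $\frac{1+\delta}{1-\delta}\le1+3\delta\le2$. The first branch of (6) thus contributes to $\mathbb E\|\mathsf C_k\|^2$ at most

$$\frac{(1+\delta)\lambda\|g\|^2+(1+\delta^{-1})\,8\lambda L_f^2r^2}{1-\delta}\le(1+\varepsilon)\lambda\|g\|^2+\frac{16\lambda}\delta L_f^2r^2.$$

In the second branch the terms in $g$ cancel. Also $j=\lfloor k/2\rfloor-1\ge m/4$. By (11) and Minkowski's inequality, this branch contributes at most

$$\sum_{n\ge0}\frac1{\delta p_n}\cdot\frac{2d}jL_f^2(3r_n)^2=\frac{72d}{j\delta}L_f^2r^2\le\frac{288\lambda}\delta L_f^2r^2.$$

Adding the two contributions and using $304/\delta=912/\varepsilon$ proves the bound. ∎

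### C.2 An Information Inequality

Let $\Phi=(\varphi_\nu)_{\nu\ge1}$ be a finite or infinite sequence in $\mathcal F$ with

$$\sum_\nu\big(|\varphi_\nu(0)|+\|\nabla\varphi_\nu(0)\|+L_{\varphi_\nu}\big)<\infty.$$

For independent standard normal variables $X_\nu$, put $F=\sum_\nu X_\nu\varphi_\nu$. Almost surely, this series converges locally uniformly in $C^2$ to a member of $\mathcal F$.

Let $U:\ell^2\to\mathbb R^d$ be a linear map that involves finitely many coordinates, and define the vector field $v(y)=U\Phi(y)$. For points $y_1,\dots,y_k$, set

$$V=\operatorname{span}\{\Phi(y_i)-\Phi(y_1):2\le i\le k\},\qquad J=\sum_l\|Uz_l\|^2,$$

where $(z_l)$ is any orthonormal basis of $V$. Note that $\dim V\le m$. Call the configuration *near* if $0<\|y_i\|<1$ for some $i$, and *far* otherwise.

**Lemma C.1.** *Suppose $J\le J_0$ for all far configurations and $J\le J_0+J_1$ for all near ones, with $J_1\ge0$. Suppose that, for every constant $c$, a $k$-query estimator run on $c+F$ satisfies $\mathbb E[G\mid F]=\nabla F(0)$ and $\mathbb E\|G\|^2\le M$, and has a near configuration with probability at most $q$. Then*

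$$(\operatorname{div}v(0))^2\le M(J_0+qJ_1).$$

*In particular, every $k$-query $(A,B)$-estimator of radius $r$ satisfies*

$$(\operatorname{div}v(0))^2\le\big(A\,\mathbb E\|\nabla F(0)\|^2+Br^2\,\mathbb EL_F^2\big)\Big(J_0+\frac{J_1}r\Big).\tag{12}$$

**Proof.** For $S>0$, add a constant feature $\varphi_0\equiv S$ with an independent standard normal coefficient $X_0$. Let $U$ ignore this coordinate, and run the estimator on $SX_0+F$. Unbiasedness gives

$$\mathbb E\langle G,UX\rangle=\mathbb E\langle\nabla F(0),UX\rangle=\sum_\nu\langle\nabla\varphi_\nu(0),Ue_\nu\rangle=\operatorname{div}v(0).\tag{13}$$

Let $\mathcal T$ be the σ-field generated by the seed and the observed values. Let $P$ be the projection onto the span of the vectors $(S,\Phi(Y_i))$. Conditionally on $\mathcal T$, the sequence $X$ is Gaussian with covariance $I-P$.

This standard fact about adaptive information (cf. Wasilkowski and Woźniakowski, 1984) follows by induction on the queries. Given the seed and the earlier values, the next query point is fixed. Its value is then a fixed linear functional of a Gaussian sequence. Conditioning on it removes from the covariance the component of $(S,\Phi(Y_i))$ orthogonal to the earlier vectors.

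By the law of total variance, with $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm,

$$\mathbb E\big\|\mathbb E[UX\mid\mathcal T]\big\|^2=\|U\|_{\rm HS}^2-\mathbb E\|U(I-P)\|_{\rm HS}^2=\mathbb E\|UP\|_{\rm HS}^2.$$

Since $G$ is $\mathcal T$-measurable, (13) and the Cauchy–Schwarz inequality yield

$$(\operatorname{div}v(0))^2\le M\,\mathbb E\|UP\|_{\rm HS}^2.$$

The range of $P$ is the orthogonal sum of $\{0\}\times V$ and the line through $(S,b)$, where $b$ is the component of $\Phi(Y_1)$ orthogonal to $V$. Hence

$$\|UP\|_{\rm HS}^2=J+\frac{\|Ub\|^2}{S^2+\|b\|^2}\le J+\|U\|^2\min\Big\{1,\frac{\|\Phi(Y_1)\|^2}{S^2}\Big\}.$$

We have $\mathbb EJ\le J_0+qJ_1$. The point $Y_1$ depends only on the seed, so the mean of the last term tends to zero as $S\to\infty$. This proves the first claim. Inequality (12) follows from (4) and from (3) with $t=1$. ∎

### C.3 Lower Bounds on the Curvature Term

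Below, $c$ and $C$ denote positive absolute constants. By the rescaling in Section 2.1, we may choose $r$ freely in (12).

**Lemma C.2.** *Every $k$-query $(A,B)$-estimator satisfies $B\ge c\,d^2/(Am^2)$.*

**Proof.** Take $\Phi(y)=\big(y,(1-\psi(y))y\big)$ and $U(a,b)=a-b$. Then $v(y)=\psi(y)y$ and $\operatorname{div}v(0)=d$.

On a far configuration every $v(y_i)$ is zero, so $J=0$. On any configuration, $J\le\|U\|^2m=2m$. Also $\mathbb E\|\nabla F(0)\|^2=d$, and (8) gives $\mathbb EL_F^2\le48^2d$. Thus (12) yields

$$d^2\le d\,(A+48^2Br^2)\,\frac{2m}r.$$

For $r=4Am/d$, the term containing $A$ equals $d^2/2$. Hence $B\ge d/(4\cdot48^2rm)$, which is the claim. ∎

**Lemma C.3.** *Every three-query $(A,B)$-estimator satisfies $B\ge c\,d^3/A$.*

**Proof.** Let $\chi(y)=\sqrt{1+\|y\|^2}$. This function is convex and 1-Lipschitz, with $\nabla\chi(0)=0$ and $L_\chi\le1$. On the unit ball, $\nabla^2\chi\succeq\chi^{-3}I\succeq I/3$. Take

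$$\Phi(y)=\Big(y,\ \frac{(1-\psi(y))y}{\sqrt d},\ \chi(y)\Big),\qquad U(a,b,s)=a-\sqrt d\,b.$$

Again $v(y)=\psi(y)y$, and $J=0$ on far configurations. Now $\mathbb E\|\nabla F(0)\|^2=d$ and $\mathbb EL_F^2\le C$.

We claim that $\|Uz\|\le C\|z\|$ for all $z=(a,b,s)\in V$. Such a vector is $\sum_iw_i\Phi(y_i)$ with $w_1+w_2+w_3=0$. After relabeling the points and scaling $z$, we may assume $w=(\theta,1-\theta,-1)$ with $\theta\in[0,1]$. This step is where we use $k=3$. Put

$$\bar y=\theta y_1+(1-\theta)y_2,\qquad D(\varphi)=\theta\varphi(y_1)+(1-\theta)\varphi(y_2)-\varphi(\bar y).$$

The field $v$ vanishes outside the unit ball. By (8), the function $144\chi-\langle e,v\rangle$ is therefore convex for every unit vector $e$. Jensen's inequality gives $\|D(v)\|\le144D(\chi)$.

Next, $a=\bar y-y_3$ and $s=D(\chi)+\chi(\bar y)-\chi(y_3)$, so $D(\chi)\le|s|+\|a\|$. Since $v$ is 7-Lipschitz,

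$$\|Uz\|=\|D(v)+v(\bar y)-v(y_3)\|\le144|s|+151\|a\|.$$

This proves the claim. As $\dim V\le2$, we get $J\le C$ on every configuration.

Inequality (12) now gives $d^2\le C_1(Ad+Br^2)/r$ for an absolute constant $C_1$. Choosing $r=2C_1A/d$ yields $B\ge d^3/(4C_1^2A)$. ∎

**Lemma C.4.** *If $0\le\varepsilon\le1/256$, then every $k$-query $((1+\varepsilon)\lambda,B)$-estimator satisfies $B\ge c\,d^2/(1+\varepsilon dm)$.*

**Proof.** Set

$$\beta=4\varepsilon+\frac1{64dm}\le\frac1{32},\qquad\tau=4\beta\sqrt d,$$

and take

$$\Phi(y)=\Big(y,\ \Big(\frac{\tau\,\psi(y)^n\,y}{2^n\sqrt d},\ \frac{\tau\,\psi(y)^n}{2^n}\Big)_{n\ge1}\Big).$$

Write a vector of the feature space as $z=(a,\hat z)$ with $\hat z=(b_n,s_n)_{n\ge1}$. Define the linear maps

$$b(z)=\frac{b_1}{2\beta},\qquad s(z)=\frac{2s_1}\tau,\qquad Uz=a+\beta\,b(z).$$

Then $b(\Phi(y))=\psi(y)y$ and $s(\Phi(y))=\psi(y)$. Hence $v(y)=(1+\beta\psi(y))y$ and $\operatorname{div}v(0)=d(1+\beta)$. By (8) and Minkowski's inequality,

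$$\mathbb E\|\nabla F(0)\|^2=d\Big(1+\frac{16}3\beta^2\Big),\qquad\mathbb EL_F^2\le\Big(84\tau\sum_{n\ge1}n^22^{-n}\Big)^2\le Cd\beta^2.\tag{14}$$

*Far configurations.* Here $\psi(y_i)y_i=0$ for all $i$. Thus $b(\cdot)$ vanishes on $V$, and $J\le m$.

*Near configurations.* The space $V$ does not depend on the order of the points, so we may assume $\|y_1\|<1$. The weighted shift

$$\Lambda z=\big(b(z),\,(2b_{n+1},2s_{n+1})_{n\ge1}\big)$$

satisfies $\Lambda\Phi(y)=\psi(y)\Phi(y)$. Define $Tz=\Lambda z-s(z)\Phi(y_1)$. Then

$$T\big(\Phi(y_i)-\Phi(y_1)\big)=\psi(y_i)\big(\Phi(y_i)-\Phi(y_1)\big).$$

So $T$ maps $V$ to itself, and $V$ has a basis of eigenvectors of $T$ with eigenvalues in $[0,1]$. For an orthonormal basis $z_l=(a_l,\hat z_l)$ of $V$, it follows that

$$\sum_l\langle z_l,Tz_l\rangle=\operatorname{tr}(T|_V)\le m.\tag{15}$$

For each $z$,

$$\langle z,Tz\rangle=\langle a,b(z)\rangle-s(z)\langle a,y_1\rangle+\big\langle\hat z,\widehat{Tz}\big\rangle.$$

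We have $|s(z)|\le2\|\hat z\|/\tau$ and $\|\widehat{\Phi(y_1)}\|\le\tau$, so $\|\widehat{Tz}\|\le4\|\hat z\|$. Bessel's inequality gives $\sum_l\langle a_l,y_1\rangle^2\le\|y_1\|^2\le1$. Put $\mathcal N=\sum_l\|\hat z_l\|^2$. From (15) and the Cauchy–Schwarz inequality,

$$\sum_l\langle a_l,b(z_l)\rangle\le m+4\mathcal N+\frac2\tau\sqrt{\mathcal N}.$$

Moreover, $\sum_l\|a_l\|^2\le m-\mathcal N$ and $\beta^2\sum_l\|b(z_l)\|^2\le\mathcal N/4$. Expanding $J=\sum_l\|a_l+\beta b(z_l)\|^2$, we obtain

$$J\le m-\mathcal N+2\beta m+8\beta\mathcal N+\sqrt{\mathcal N/d}+\frac{\mathcal N}4.$$

Now use $8\beta\le1/4$, $\sqrt{\mathcal N/d}\le\frac{\mathcal N}2+\frac1{2d}$ and $\frac1{2d}\le32\beta m$. The terms in $\mathcal N$ cancel, leaving

$$J\le m+2\beta m+\frac1{2d}\le m+34\beta m.$$

*Conclusion.* Apply (12) with $r=34$, $J_0=m$ and $J_1=34\beta m$. Insert (14) and divide by $d^2(1+\beta)$:

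$$1+\beta\le(1+\varepsilon)\Big(1+\frac{16}3\beta^2\Big)+\frac{CBm\beta^2}d.$$

Since $\varepsilon\le\beta/4$ and $\beta\le1/32$, the first term on the right is at most $(1+\beta/4)(1+\beta/6)\le1+\beta/2$. Therefore

$$B\ge\frac d{2Cm\beta}=\frac{32\,d^2}{C(1+256\,\varepsilon dm)}.\qquad∎$$

### C.4 Proof of Theorem 3.2

**Part (a).** Apply Lemma C.1 with $\Phi(y)=sy$ and $U=I/s$, for $s>0$. Then $v(y)=y$, and $J\le m/s^2$ on every configuration. Taking $J_1=0$ and $q=1$ gives

$$d^2\le(As^2d+M_0)\,\frac m{s^2}.$$

Letting $s\to\infty$ proves $A\ge d/m$. Theorem 3.1 shows that $\mathsf S_k$ attains equality.

**Part (b), lower bounds.** For $k=3$, use Lemma C.3 with $A=(1+\varepsilon)d/2$. For $k\ge4$ and $\varepsilon\le1/256$, use Lemma C.4. For $k\ge4$ and $\varepsilon>1/256$, Lemma C.2 gives

$$B\ge\frac{c\,d}{m(1+\varepsilon)}\ge\frac{c\,d^2}{257(1+\varepsilon dm)}.$$

**Part (b), upper bounds.** Any $(A,B)$-estimator can be *thinned* with a parameter $p\in(0,1]$. With probability $p$, run it at radius $pr$ and divide the output by $p$. Otherwise return zero.

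The result is unbiased. It has radius $r$, because $p\cdot t/(pr)=t/r$. Its second moment is at most $p^{-1}\big(A\|g\|^2+BL_f^2p^2r^2\big)$. It is therefore an $(A/p,\,pB)$-estimator.

For $k=3$, thinning $\mathsf S_3$ with $p=1/(1+\varepsilon)$ gives $B_3(\varepsilon)\le13d^2/(1+\varepsilon)$.

For $k\ge4$ and $0\le\varepsilon\le1$, Theorem 3.1 gives

$$B_k(\varepsilon)\le\min\Big\{13d^2,\ \frac{912\,d}{\varepsilon m}\Big\}\le\frac{1824\,d^2}{1+\varepsilon dm},$$

where the second entry is infinite at $\varepsilon=0$.

For $k\ge4$ and $\varepsilon>1$, take $\mathsf C_k$ with parameter $1$ and thin it with $p=2/(1+\varepsilon)$. This gives

$$B_k(\varepsilon)\le\frac{1824\,d}{m(1+\varepsilon)}\le\frac{1824\,d^2}{1+\varepsilon dm}.\qquad∎$$

## D Convergence Analysis

**Proof of Corollary 3.3.** This is the standard descent argument (Ghadimi and Lan, 2013). Put $M=A\sigma^2+BL^2r^2$. Conditionally on $x_t$, the vector $G_t$ has mean $\nabla f(x_t)$ and second moment at most $A\|\nabla f(x_t)\|^2+M$. Smoothness and $\eta\le1/(LA)$ give

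$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\frac\eta2\,\mathbb E\|\nabla f(x_t)\|^2+\frac{L\eta^2M}2.$$

Summing over $t<T$ proves the first claim.

For the second, choose

$$\eta=\min\Big\{\frac1{LA},\ \frac{\zeta^2}{2LM}\Big\},\qquad T=\Big\lceil\frac{4\Delta}{\eta\zeta^2}\Big\rceil.$$

The estimator $\mathsf C_k$ with $\varepsilon=1$ has $A=2d/m$ and $B=912d/m$. Each iteration uses at most $k\le2m$ evaluations, which gives the stated count. ∎

## E Limitations

The results assume exact function values. As with the earlier unbiased estimators, truncating the levels in finite precision restores a small bias. We report no experiments.

Theorem 3.2(b) uses the normalization (3). It concerns bounds that hold simultaneously for all smoothness constants, as (2) does, and it does not cover estimators tuned to one known $L$. Theorems 2.4(b) and 3.2(a) have neither restriction.

We have not optimized the absolute constants, and we do not determine the trade-off for $k>d+1$.
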